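# Tight Convergence Rate of Hard Negative Mining for Object Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

*An object detector must reach a False Accept Rate (FAR) far below what a training set of manageable size can resolve. The standard remedy is bootstrapping, or hard negative mining: train a classifier, collect some of its false accepts, and train again. This paper determines the worst-case convergence rate of that procedure. If the classifier is optimal for a fixed criterion and is determined by at most d negative samples, then O(log^d(1/β)) rounds and O(1/β) scanned windows suffice in expectation to reach FAR β. No assumption is made on the size of the margin or on the background distribution, and the cache may be kept whole or pruned to a bounded size. The exponent d is optimal for maximum-margin votes of d weak classifiers, whatever the asymmetric factor. A cascade needs only O(log(1/β)) layers, so it saves a d-th power in training rounds. As a special case, the Random-Edge simplex method takes O(log^d n) expected steps on simple polytopes with n facets and dimension n − d, for every fixed d. This matches the known lower bound.*

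## 1 Introduction

Bootstrapping is the usual way to train a detector against an enormous negative class. Sung and Poggio [18] applied it to face detection: the current classifier is run on images without faces, some windows that it accepts join the training set, and the classifier is retrained. The same loop trains the pedestrian detector of Dalal and Triggs [4] and the part-based models of Felzenszwalb *et al.* [6]. An online form is used for deep detectors [17].

The cascade of Viola and Jones [20] uses the collected windows differently, by training a new layer on them and keeping all earlier layers. Hou, Liu and Tan [13] trained such a cascade with asymmetric labels $a$ and $-b$ for positives and negatives. They report a FAR of $1.5\times10^{-6}$ after 17 layers, with a negative training set of only 9,900 windows. This raises the question of how much of the fast decrease is due to the cascade. How many rounds would one asymmetric classifier need if it were simply retrained?

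Earlier analyses do not answer this question. Felzenszwalb *et al.* [6] proved termination on a finite pool. Coreset bounds [12] depend on the margin, which can be arbitrarily small. Clarkson's method [2], adapted to support vector machines in [1], needs only logarithmically many rounds, but it is a different algorithm which reweights the whole pool. The difficulty with plain bootstrapping is that FAR is not monotone, since retraining may admit a large set of windows that were rejected before.

Even the simplest case has resisted analysis. If one window is mined per round and only the support samples are kept, bootstrapping a linear program becomes the Random-Edge simplex method. With $n$ constraints and $d$ support samples, Gärtner *et al.* [9] proved a tight bound of order $\log^2 n$ for $d=2$. Milatz [16] proved a lower bound of order $\log^d n$ for every fixed $d$. To our knowledge, no polylogarithmic upper bound was known for any $d\ge3$.

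In this paper we prove that the worst-case number of rounds needed to reach FAR $\beta$ is $\Theta(\log^d(1/\beta))$, for every fixed dimension, batch size and cache bound. The upper bound holds for all LP-type training criteria, which include convex objectives with hard constraints on the negatives. The lower bound holds for asymmetric maximum-margin votes, even when no mined window is ever discarded.

Section 2 gives the training criterion, the algorithm, the two theorems and the contrast with cascades. Section 3 compares the results with earlier bounds, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Bootstrapping an Asymmetric Classifier

### 2.1 Training Criterion

Let $X$ be a countable set of background windows with a probability distribution $\mu$. The FAR of a detector is the $\mu$-probability that it accepts. Let $P$ be a fixed finite set of positives, and let $h=(h_1,\dots,h_d)$ be weak classifiers with range $[-1,+1]$. For a finite set $S\subseteq X$, the maximum-margin vote with the labels $a,-b$ of [13], where $a,b>0$, solves

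$$\min_{w\in\mathbb R^d}\|w\|_p\quad\text{subject to}\quad a\langle w,h(x)\rangle\ge1\ \ (x\in P),\qquad -b\langle w,h(x)\rangle\ge1\ \ (x\in S).\tag{1}$$

The case $p=1$ is hard-margin linear programming boosting [5], and $p=2$ is a support vector machine. We assume that (1) is feasible for every finite $S$. The detector accepts $x$ when $\langle w,h(x)\rangle>-1/b$. Thus its false accepts are the margin violators, which are the hard negatives of [6].

The upper bound uses only the following structure.

**Definition 1** *A* trainer *is a family of detectors with a total order $\prec$, such that for every finite $S\subseteq X$ there is a first detector $F(S)$ rejecting all of $S$. A* basis *of $S$ is a subset $B\subseteq S$ with $F(B)=F(S)$. The trainer has* dimension at most $d$ *if every finite $S$ has a basis of at most $d$ windows.*

These are the LP-type problems of [15], in the concrete form of [8]. Note that $S\subseteq S'$ implies $F(S)\preceq F(S')$.

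Program (1) is a trainer of dimension at most $d$, by a standard argument. Order the vectors satisfying the positive constraints lexicographically by $(\|w\|_p,w_1,\dots,w_d)$. Those preceding $F(S)$ form a convex set $Q$. The half-spaces defined by $S$ have a common point, but none in $Q$. By Helly's theorem, at most $d$ of them already have no common point in $Q$, and these give a basis. The argument applies to any convex objective with compact sublevel sets, such as an exponential loss on the positives plus a norm penalty.

Some such structure is necessary. Suppose $\mu$ is uniform on $\lfloor 1/(2\beta)\rfloor$ points of a circle. A rule that returns an arbitrary half-plane rejecting the cache can accept exactly one new point in each round, and then it needs $\lfloor 1/(2\beta)\rfloor$ rounds.

### 2.2 Bootstrapping Algorithm

The algorithm is shown in Figure 1. Keeping every mined window is the case $M=0$ with all windows permanent. A bounded cache with an arbitrary pruning rule is the case with no permanent windows.

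---

**Algorithm: Bootstrapping**

**Input:** A trainer $F$, a batch size $m\ge1$, and a cache bound $M\ge0$.

**Initialize:** A cache $S_0$ of at most $M$ windows.

For $t=0,1,2,\dots$:

1. Train $f_t=F(S_t)$.
2. Draw independent windows from $\mu$ until $f_t$ has accepted $m$ of them. Call these $N_t$ and discard the others.
3. Choose $S_{t+1}\subseteq S_t\cup N_t$ with $F(S_{t+1})=F(S_t\cup N_t)$. Any windows may be declared permanent, and these are never removed. At most $M$ other windows are kept. The choice may depend on the whole past.

**Output:** The detectors $f_0,f_1,\dots$

---

**Figure 1. Bootstrapping algorithm.**

Let $n_t$ be the number of windows drawn before round $t$. Let $T_\beta$ be the first $t$ with $FAR(f_t)\le\beta$.

**Theorem 1** *In Figure 1, suppose that every cache $S_t$ has a basis of at most $d$ windows. There is a constant $C$, depending only on $d$, $m$ and $M$, such that for every $\mu$ and every $0<\beta<1$,*

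$$\mathbb E\,T_\beta\le C\Big(\log_2\frac2\beta\Big)^d,\qquad \mathbb E\,n_{T_\beta}\le\frac C\beta .\tag{2}$$

The constant does not depend on the margin, the asymmetric factor or the size of $X$. The second bound has the optimal order, since finding one false accept of a detector with FAR $2\beta$ already takes $1/(2\beta)$ draws on average. The next theorem shows that the first bound has the optimal order too.

**Theorem 2** *Let $a,b>0$, $1\le p<\infty$ and $d,m\ge1$, and suppose that*

$$q=\left\lfloor\frac{\ln(1/\beta)}{d\ln(8m)}\right\rfloor\ge1 .$$

*There is an instance of (1) with $d$ weak classifiers such that, from the empty cache and for every rule in step 3,*

$$\mathbb E\,T_\beta\ge(q/2)^d.\tag{3}$$

*With one more weak classifier, (3) holds on an instance where, in every round, every false accept scores higher than every positive.*

On the second instance no tuning of the threshold can help. Theorem 2 also allows $d$ to grow. For fixed $m$, taking $d=\lfloor\ln(1/\beta)/(4\ln(8m))\rfloor$ shows that logarithmically many weak classifiers can force $\beta^{-\Omega(1)}$ rounds.

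The proof of Theorem 1 combines two observations. First, every later basis contains a window accepted by the present detector. If that detector has a low FAR, such windows arrive rarely, and between their arrivals the process has one dimension fewer. Second, a short stretch of random windows defines only a bounded expected number of detectors with low FAR. The process moves strictly forward in the order $\prec$, so it cannot keep visiting such detectors in a constant fraction of the stretches.

### 2.3 Cascade Detector

Suppose that a trainer of dimension at most $d$ builds a cascade. Each layer is $F(N)$, where $N$ consists of $m$ fresh windows that pass all earlier layers.

The sampling lemma [2, 10] gives the rate at once. Among $m+1$ independent windows, a window accepted by the detector trained on the other $m$ belongs to every basis. At most $d$ windows have this property. By symmetry, a layer therefore passes an expected fraction at most $d/(m+1)$ of the surviving background, and

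$$\mathbb E\,FAR(\text{cascade of }j\text{ layers})\le\Big(\frac d{m+1}\Big)^j.\tag{4}$$

For $m\ge2d$, the expected FAR is at most $\beta$ after $\lceil\log_2(1/\beta)\rceil$ layers. By Theorems 1 and 2, a single classifier with the same trainer and batch size needs the $d$-th power of this number in the worst case, up to a constant factor.

## 3 Comparison with Earlier Bounds

Table 1 lists bounds on the number of training rounds. For a uniform pool of $n$ windows, $\beta=1/(2n)$ means that the whole pool is rejected.

| Procedure | Setting | Rounds | Source |
|---|---|---|---|
| Cascade | $m\ge2d$ | $O(\log(1/\beta))$ | Eq. (4) |
| Reweighting the pool | pool of size $n$ | $O(d\log n)$ | [2] |
| Bootstrapping | finite pool | finite | [6] |
| Bootstrapping | $m=1$, basis only, $d=2$ | $\Theta(\log^2n)$ | [9] |
| Bootstrapping | $m=1$, basis only, fixed $d$ | $\Omega(\log^dn)$ | [16] |
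| Bootstrapping | any fixed $d,m,M$ | $\Theta(\log^d(1/\beta))$ | Theorems 1, 2 |

**Table 1. Worst-case numbers of training rounds.**

The results of [9, 16] concern linear programs and Random-Edge, which repeatedly moves along a uniformly random improving edge of a polytope. Theorem 1 closes the gap in that setting.

**Corollary 1** *Fix $d$. On a simple polytope with $n$ facets and dimension $n-d$, with a linear objective taking distinct values at the vertices, Random-Edge reaches the optimum from any vertex in $O(\log^dn)$ expected steps.*

## 4 Conclusions

Hard negative mining with a fixed criterion of dimension $d$ converges in polylogarithmically many rounds on every background distribution. The worst-case exponent is exactly $d$. No fixed choice of the asymmetric factor or the batch size lowers it, and neither does keeping the whole cache. A cascade lowers it to one.

The results have three limits. The constant in Theorem 1 grows very rapidly with $d$, so the theorem gives the rate in $\beta$ and no useful numerical estimate for large detectors. The negatives enter as hard constraints, so greedy minimization of an exponential loss, as in [13], is not covered. Finally, the upper bound does not cover arbitrary pruning of an unbounded cache.

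## Appendix

### Proof of Theorem 1

All windows are read from one independent stream $Z_1,Z_2,\dots$ with law $\mu$. We condition on any independent coins used in step 3. Write $v_t=FAR(f_t)$, and say that round $t$ *starts at position* $n_t$. The process continues after $T_\beta$, and a round with $v_t=0$ never ends.

A cached window carries its position in the stream, and the windows of $S_0$ have position 0. Choose by a fixed rule a basis $B_t\subseteq S_t$ with $|B_t|\le d$. For a stopping time $n$, let $\mathbb E_n$ denote expectation given the first $n$ windows.

The first lemma is Clarkson's observation [2] on bases and violators, with the positions recorded.

**Lemma 1** *If $s<t$, then $f_s\prec f_t$, and $B_t$ contains a window of position greater than $n_s$ that $f_s$ accepts.*

*Proof.* We have $f_{s+1}=F(S_s\cup N_s)\succeq f_s$. Equality is impossible because $f_s$ accepts the windows of $N_s$. So the detectors increase strictly.

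If $f_s$ rejected all of $B_t$, then $f_t=F(B_t)\preceq f_s$, a contradiction. A member of $B_t$ with position at most $n_s$ lies in $S_s$, and $f_s$ rejects it. Hence the accepted member has a later position. ∎

The next lemma combines the counting method of Clarkson and Shor [3] (see also [14]) with symmetrization [19]. It needs no general position assumption. Put

$$\kappa(\lambda)=2e\sum_{i\ge0}(i+1)^d\min\{1,\,4^\lambda(3/4)^i\}<\infty .$$

**Lemma 2** *Let $A\subseteq X$ be a fixed finite set, and let $U$ be a sample of $\ell$ independent windows. Consider the detectors $F(A\cup Y)$ with $Y\subseteq U$ and $|Y|\le d$. The expected number of distinct ones with FAR at most $\lambda/\ell$ is at most $\kappa(\lambda)$.*

*Proof.* Draw a second sample $U'$ of size $\ell$, and pool the two samples with multiplicities. Let $\mathcal C$ be the set of detectors $F(A\cup Y)$, where $Y$ consists of at most $d$ pooled windows.

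At most $e(i+1)^d$ members of $\mathcal C$ accept exactly $i$ pooled windows. To see this, form $R$ by keeping each pooled window independently with probability $1/(i+1)$. Let $f=F(A\cup Y)$ be such a member. If $Y$ is kept and none of the $i$ accepted windows is kept, then $F(A\cup R)=f$. This has probability at least $(i+1)^{-d}/e$, and the events $F(A\cup R)=f$ are disjoint for distinct $f$.

Given $U$, a detector counted in the lemma accepts at most $2\lambda$ windows of $U'$ with probability at least $1/2$, by Markov's inequality. The required expectation is therefore at most

$$2\,\mathbb E\,\#\{f\in\mathcal C: f\text{ accepts at most }2\lambda\text{ windows of }U'\}.$$

Swap corresponding entries of $U$ and $U'$ independently with probability $1/2$. This preserves $\mathcal C$ and the joint law of the samples. Suppose $f$ accepts $i$ pooled windows, of which $J$ lie in $U'$ after the swaps. A pair with one accepted window contributes a factor $3/4$ to $\mathbb E\,2^{-J}$. A pair with two contributes $1/2\le(3/4)^2$. Hence $\Pr(J\le2\lambda)\le4^\lambda(3/4)^i$. Summing over $i$ proves the lemma. ∎

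The third lemma is the main step. Its nested blocks resemble the epochs of Fredman and Saks [7], and it uses the first-moment bound for increasing subsequences [11].

**Lemma 3** *For every $\lambda>0$ there is an integer $r(\lambda)\ge8$, depending only on $\lambda,d,m,M$, with the following property. Let $n$ be a finite stopping time, and let the integer $\ell\ge1$ be determined at time $n$. Divide the next $r\ell$ positions into $r=r(\lambda)$ consecutive blocks of length $\ell$. Call round $t$* low *if $v_t\le\lambda/\ell$. Then*

$$\mathbb E_n\,\#\{\text{blocks in which a low round starts}\}\le r/8.\tag{5}$$

*Proof.* Let $\varepsilon=1/(16(d+1))$. For $j=0,\dots,d$ define successively

$$c_j=(M+m+1)^d\,\kappa(\lambda G_0\cdots G_{j-1}),\qquad G_j=\lceil e^2c_j/\varepsilon^3\rceil,$$

where an empty product is 1. Put $r=G_0\cdots G_d$. Call the given blocks 0-blocks, and group consecutive $j$-blocks, $G_j$ at a time, into $(j+1)$-blocks. There is a single $(d+1)$-block.

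Suppose that round $t$ starts in this range, and let $I_0\subset\dots\subset I_{d+1}$ be the blocks containing $n_t$. The $d+1$ sets $I_{j+1}\setminus I_j$ are disjoint, and $|B_t|\le d$. So for some $j$, no member of $B_t$ has its position in $I_{j+1}\setminus I_j$. We then say that round $t$ has *type* $j$.

Fix $j$ and a $(j+1)$-block $I$, and condition on the stream before $I$. Let $A$ be the permanent part of the cache at that moment. Let $D$ consist of the other cached windows and the false accepts already collected in the unfinished round. Then $|D|\le M+m$.

For the $g$-th $j$-block in $I$, let $W_g$ be the set of detectors with FAR at most $\lambda/\ell$ that have the form

$$F(A\cup O\cup Y),\qquad O\subseteq D,\quad Y\subseteq\text{the windows of that }j\text{-block},\quad |O|,|Y|\le d.$$

The sets $W_1,\dots,W_{G_j}$ are independent and identically distributed. There are at most $(M+m+1)^d$ choices of $O$, so Lemma 2 gives $\mathbb E|W_g|\le c_j$.

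Suppose a low round $t$ of type $j$ starts in the $g$-th $j$-block. Every member of $B_t$ lies in that block or in $A\cup D$. Since $A$ is permanent, $B_t\subseteq A\cup B_t\subseteq S_t$, and so $f_t=F(A\cup B_t)\in W_g$.

Let $H$ be the number of $j$-blocks of $I$ in which such a round starts. By Lemma 1 there are indices $g_1<\dots<g_H$ and a strictly increasing sequence of detectors, one from each of $W_{g_1},\dots,W_{g_H}$.

Fix $y$ indices. The expected number of tuples with one detector from each of their sets is at most $c_j^y$. By exchangeability, each of the $y!$ strict orderings is realized by the same expected number of tuples. So the expected number of increasing tuples is at most $c_j^y/y!$. For $y=\lceil\varepsilon G_j\rceil$ this gives

$$\Pr(H\ge y)\le\binom{G_j}{y}\frac{c_j^y}{y!}\le\Big(\frac{e^2G_jc_j}{y^2}\Big)^y\le\varepsilon .$$

Since $H\le G_j$, we get $\mathbb EH\le2\varepsilon G_j$.

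Thus the expected fraction of $j$-blocks in which a low round of type $j$ starts is at most $2\varepsilon$. The corresponding fraction of 0-blocks is no larger. Summing over the $d+1$ types gives (5). ∎

We now set up the induction. For $s\le t$, let $\rho(s,t)$ be the number of members of $B_t$ with position greater than $n_s$. In particular $\rho(s,s)=0$. Define

$$\tau(s,k,\delta)=\min\{t\ge s:\ v_t\le\delta\ \text{ or }\ \rho(s,t)>k\}.$$

**Lemma 4** *For $0\le k\le d$ there are constants $C_k,R_k$, depending only on $d,m,M$, with the following property. Let $s$ be a random round such that $n_s$ is a finite stopping time. Let $\delta>0$ be determined at time $n_s$, and put $\tau=\tau(s,k,\delta)$. Then*

$$\mathbb E_{n_s}(n_\tau-n_s)\le C_k/\delta,\tag{6}$$

*and, if $\delta\le1$,*

$$\mathbb E_{n_s}(\tau-s)\le R_kL^k,\qquad L=\log_2(2/\delta).\tag{7}$$

*Proof.* If $v_s\le\delta$, then $\tau=s$. So assume $v_s>\delta$.

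For $k=0$, Lemma 1 gives $\rho(s,s+1)\ge1$, so $\tau=s+1$. Round $s$ draws $m/v_s$ windows on average. We may take $C_0=m$ and $R_0=1$.

Let $k\ge1$, and assume the lemma for $k-1$. Divide the rounds from $s$ to $\tau$ into *phases*. A phase beginning at round $u$ ends at

$$u'=\min\big(\tau,\ \min\{t>u: v_t\le v_u/2\}\big).$$

If $u'<\tau$, the next phase begins at $u'$. The initial rates $v_u$ of the phases exceed $\delta$ and at least halve each time. Therefore

$$\#\{\text{phases}\}\le L,\qquad\sum_{\text{phases}}1/v_u\le2/\delta.\tag{8}$$

Fix a phase and write $v=v_u$. Call a position after $n_u$ *marked* if $f_u$ accepts its window. Given the past at $n_u$, the positions are marked independently with probability $v$. We claim that

$$u\le s'\le t<\tau\ \text{ and no position in }(n_{s'},n_t]\text{ is marked}\quad\Longrightarrow\quad\rho(s',t)\le k-1.\tag{9}$$

This is trivial if $t=s'$. Otherwise $t>u$, and Lemma 1 gives a member of $B_t$ at a marked position. That position must lie in $(n_u,n_{s'}]$. The member is counted in $\rho(s,t)$ but not in $\rho(s',t)$. Since $t<\tau$ implies $\rho(s,t)\le k$, claim (9) follows.

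*Windows drawn in a phase.* Put

$$K=4C_{k-1},\qquad\ell=\lceil9m/v\rceil,\qquad\lambda=10mK,\qquad r=r(\lambda).$$

Since $\ell\le10m/v$, a round with $v_t\le Kv$ is low in the sense of Lemma 3.

Condition on the stream up to a position $n\ge n_u$ at which the phase has not ended, that is, $n<n_{u'}$. We show that, with probability at least $1/2$, the block $(n,n+\ell]$ contains $n_{u'}$ or the start of a low round.

The round in progress has FAR greater than $v/2$. So the next round $s'$ satisfies $n_{s'}>n$ and $\mathbb E_n(n_{s'}-n)\le2m/v$. Let $t=\tau(s',k-1,Kv)$. By induction,

$$\mathbb E_n(n_t-n_{s'})\le\frac{C_{k-1}}{Kv}=\frac1{4v}.$$

By Wald's identity, $(n_{s'},n_t]$ contains a marked position with probability at most $1/4$. Also $\mathbb E_n(n_t-n)\le9m/(4v)$, so $n_t>n+\ell$ with probability at most $1/4$.

Suppose that neither event occurs. If $t\ge u'$, the block contains $n_{u'}$. If $t<u'$, then (9) gives $\rho(s',t)\le k-1$. The definition of $t$ then forces $v_t\le Kv$, so a low round starts in the block. This proves the assertion.

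Now consider the $r$ blocks following $n$. Let $\pi$ be the conditional probability that the phase has not ended by position $n+r\ell$. Each block begins with the phase unfinished with probability at least $\pi$. So the expected number of blocks containing $n_{u'}$ or the start of a low round is at least $r\pi/2$. At most one block contains $n_{u'}$, and Lemma 3 gives

$$r\pi/2\le1+r/8.$$

As $r\ge8$, we obtain $\pi\le1/2$. Applying this at $n=n_u,\ n_u+r\ell,\ n_u+2r\ell,\dots$ yields

$$\mathbb E_{n_u}(n_{u'}-n_u)\le2r\ell\le20mr/v.\tag{10}$$

The number $r$ does not depend on $v$. Summing (10) over the phases and using (8) proves (6) with $C_k=40mr$.

*Rounds in a phase.* Divide the phase into segments by

$$s_0=u,\qquad s_{i+1}=\min\big(u',\ \tau(s_i,k-1,\delta)\big),$$

stopping when $u'$ is reached. Each segment is nonempty. If $s_{i+1}<u'$, then $v_{s_{i+1}}>\delta$, and hence $\rho(s_i,s_{i+1})>k-1$. By (9), the interval $(n_{s_i},n_{s_{i+1}}]$ then contains a marked position.

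So the number of segments is at most one plus the number of marked positions in the phase. By (10) and Wald's identity, its expectation is at most $1+20mr$. By induction, each segment has at most $R_{k-1}L^{k-1}$ rounds in expectation, given the past at its start. There are at most $L$ phases, so (7) holds with $R_k=(1+20mr)R_{k-1}$. ∎

Since $\rho(0,t)\le d$ for every $t$, we have $\tau(0,d,\beta)=T_\beta$. Lemma 4 with $s=0$ and $k=d$ proves Theorem 1. ∎

### Proof of Theorem 2

We make the trainer act as a counter with $d$ digits in $\{0,\dots,q\}$. Nested restarts of this kind also underlie the Random-Edge lower bounds [9, 16]. Here each setting of the leading digits has its own constraints, so that old cached windows are of no use after a restart.

*The constraints.* For each string $\sigma$ over $\{0,\dots,q\}$ of length between 1 and $d$, we define a number $\xi_\sigma>0$ and a constraint $\Gamma_\sigma$ on $z\in\mathbb R^d$. The length of $\sigma$ is the *level* of the constraint. At level 1, let $\xi_j=1+j$, and let $\Gamma_j$ be $z_1\ge\xi_j$. For $\sigma$ of length $k-1\ge1$, let

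$$\xi_{\sigma j}=\frac1{\xi_\sigma}+j\varepsilon_k,\qquad\Gamma_{\sigma j}:\quad z_k+\frac{z_{k-1}}{\xi_\sigma^2}\ge\frac2{\xi_\sigma}+j\varepsilon_k.\tag{11}$$

Choose $\varepsilon_2,\dots,\varepsilon_d>0$ in turn, small enough that the numbers $\xi$ at each level are distinct and

$$q\varepsilon_k<\frac{(\xi_\sigma-\xi_{\sigma'})^2}{\xi_{\sigma'}\xi_\sigma^2}=\frac1{\xi_{\sigma'}}+\frac{\xi_{\sigma'}}{\xi_\sigma^2}-\frac2{\xi_\sigma}\tag{12}$$

for all distinct $\sigma,\sigma'$ of length $k-1$.

For a *state* $i=(i_1,\dots,i_d)$, put $z(i)=(\xi_{i_1},\xi_{i_1i_2},\dots,\xi_{i_1\cdots i_d})$. By (11) and (12), the $d$ constraints indexed by the prefixes of $i$ are tight at $z(i)$. The violated constraints are exactly

$$\Gamma_{i_1\cdots i_{k-1}j}\qquad(1\le k\le d,\ \ j>i_k).\tag{13}$$

*The objective.* Put $w_k=\Lambda^{d-k}z_k$ for a large number $\Lambda$. At $z=z(i)$, the gradient of $\|w\|_p^p$ with respect to $z$ has entries $g_k=p\Lambda^{p(d-k)}z_k^{p-1}>0$. It is a combination of the normals of the $d$ prefix constraints, with coefficients

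$$\nu_d=g_d,\qquad\nu_k=g_k-\nu_{k+1}/z_k^2\quad(k<d).$$

Choose $\Lambda$ so that $g_k>g_{k+1}/z_k^2$ for all $k<d$ and all states. Then $0<\nu_k\le g_k$, by downward induction. The normals are linearly independent. By convexity, $z(i)$ is therefore the unique minimizer subject to its $d$ prefix constraints.

*The samples.* Each constraint can be written as $\langle c,w\rangle\ge1$, because its right side is positive. If its string ends in 0, make it a positive sample with $h=c/a$. Otherwise make it a background window with $h=-c/b$. This is an instance of (1), and it is feasible because $z(q,\dots,q)$ violates nothing. A common rescaling puts $h$ in $[-1,1]^d$ without changing any detector.

Given a cache, define $i_1,i_2,\dots$ successively. Let $i_k$ be the largest $j$ for which $\Gamma_{i_1\cdots i_{k-1}j}$ is cached, or 0 if there is none. All prefix constraints of $i$ are present, and by (13) no present constraint is violated at $z(i)$. So (1) returns $z(i)$.

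The process starts at $(0,\dots,0)$. Suppose a batch has least level $k$, and its largest final digit at that level is $j$. Then the next state is

$$(i_1,\dots,i_{k-1},j,0,\dots,0).\tag{14}$$

Indeed, the states increase lexicographically, so the new prefix has never occurred before. By (13), no constraint extending it has been mined. Pruning does not change the solution, so it does not affect (14).

*The distribution.* Let $\theta=1/(4m)$. A background window of level $k$ and final digit $j$ receives the *rank* $(d-k)q+j$ and the weight $\theta^{\text{rank}}$. Let $\mu$ be proportional to these weights. There are $(q+1)^d-1<2^{dq}$ windows, with ranks between 1 and $dq$. Each therefore has probability greater than $(8m)^{-dq}\ge\beta$. So $T_\beta$ is the time needed to reach $(q,\dots,q)$.

*The number of rounds.* For $1\le k\le d+1$, a *$k$-episode* is a maximal run of rounds before $T_\beta$ during which $i_1,\dots,i_{k-1}$ stay fixed. By (14), it begins with $i_k=\dots=i_d=0$. We show by downward induction that its expected length, given the past at its start, is at least $(q/2)^{d+1-k}$. A $(d+1)$-episode is a single round.

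Let $k\le d$, and consider a $(k+1)$-episode with $i_k<q$. It ends with the first batch containing a window of level at most $k$. The accepted windows of these levels stay the same throughout the episode. Their ranks are distinct, and the least is $r_0=(d-k)q+i_k+1$.

Condition on the length of the episode and on which draws of its last batch have level at most $k$. Each of these draws has rank at least $r_0+y$ with probability at most $\theta^y/(1-\theta)$. If $r_0+J$ is their largest rank, then

$$\mathbb EJ\le\frac{m\theta}{(1-\theta)^2}<1 .$$

A window of level below $k$ has rank at least $r_0+q-i_k$. Hence, if $i_k+1+J<q$, the same $k$-episode continues with a new $(k+1)$-episode whose $k$-th digit is $i_k+1+J$.

It follows that within a $k$-episode, the numbers $1+J$ of the $(k+1)$-episodes with $i_k<q$ sum to at least $q$. Each has conditional mean at most 2. So the expected number of these episodes is at least $q/2$. Each has conditional expected length at least $(q/2)^{d-k}$, which completes the induction. The case $k=1$ is (3).

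*The second instance.* Add a coordinate $w_0$ and a positive sample imposing $w_0\ge1$. Replace each negative constraint $\langle c,w\rangle\ge1$ by

$$K\big(\langle c,w\rangle-w_0\big)+w_0\ge1,\qquad K\ge1 .$$

For $w_0\ge1$ this implies the old constraint, and for $w_0=1$ the two are equivalent. So every solution has $w_0=1$, and the process is unchanged. A false accept now has score $\big(K(1-\langle c,w\rangle)-1\big)/b$, where $\langle c,w\rangle<1$. The scores of the positives do not depend on $K$. There are finitely many states and samples, so for large $K$ every false accept outscores every positive. Finally, rescale $h$ as before. ∎

### Proof of Corollary 1

Let $X$ be the set of facets, with $\mu$ uniform. The detectors are the vertices, ordered from worst to best. For a vertex $z$, let $B(z)$ be the set of $d$ facets not containing it. Every other facet is left by exactly one edge at $z$. Let $z$ accept precisely those facets whose edge is improving. The optimum accepts nothing, so $F(S)$ exists for every $S$.

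Suppose $S$ contains $B(z_0)$ for some vertex $z_0$. Let $Q_S$ be the nonempty face obtained by intersecting the facets outside $S$. The best vertex of $Q_S$ rejects $S$. Conversely, a vertex $z$ rejecting $S$ has no improving edge in the face $Q_{S\cup B(z)}\supseteq Q_S$. It is therefore at least as good as every vertex of $Q_S$. So $F(S)$ is the best vertex of $Q_S$.

In particular $F(B(z))=z$. If $z$ accepts $x$, then $F(B(z)\cup\{x\})$ is the other endpoint $z'$ of the edge leaving $x$, and $B(z')\subseteq B(z)\cup\{x\}$. Thus Random-Edge is the algorithm of Figure 1 with $m=1$, $M=d$ and $S_t=B(f_t)$. Theorem 1 with $\beta=1/(2n)$ gives the result. ∎

## References

[1] J. L. Balcázar, Y. Dai, and O. Watanabe. A random sampling technique for training support vector machines. *Algorithmic Learning Theory*, 2001.

[2] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

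[3] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4:387–421, 1989.

[4] N. Dalal and B. Triggs. Histograms of oriented gradients for human detection. *Computer Vision and Pattern Recognition*, 2005.

[5] A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46:225–254, 2002.

[6] P. F. Felzenszwalb, R. B. Girshick, D. McAllester, and D. Ramanan. Object detection with discriminatively trained part-based models. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32:1627–1645, 2010.

[7] M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. *Symposium on Theory of Computing*, 1989.

[8] B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: Structure and algorithms. *Discrete Applied Mathematics*, 156:2124–2141, 2008.

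[9] B. Gärtner, J. Solymosi, F. Tschirschnitz, P. Valtr, and E. Welzl. One line and n points. *Random Structures and Algorithms*, 23:453–471, 2003.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

[11] J. M. Hammersley. A few seedlings of research. *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

[12] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. *International Joint Conference on Artificial Intelligence*, 2007.

[13] X. Hou, C.-L. Liu, and T. Tan. Learning boosted asymmetric classifiers for object detection. *Computer Vision and Pattern Recognition*, pages 330–338, 2006.

[14] J. Matoušek. On geometric optimization with few violated constraints. *Discrete and Computational Geometry*, 14:365–384, 1995.

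[15] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[16] M. Milatz. Random walks on polytopes of constant corank. *Symposium on Computational Geometry*, 2018.

[17] A. Shrivastava, A. Gupta, and R. Girshick. Training region-based object detectors with online hard example mining. *Computer Vision and Pattern Recognition*, 2016.

[18] K.-K. Sung and T. Poggio. Example-based learning for view-based human face detection. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20:39–51, 1998.

[19] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

[20] P. Viola and M. Jones. Rapid object detection using a boosted cascade of simple features. *Computer Vision and Pattern Recognition*, 2001.
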